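\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\cL{\mathcal L}
\newcommand\cC{\mathcal C}
\newcommand\cQ{\mathcal Q}
\newcommand\cR{\mathcal R}
\newcommand\Ai{\operatorname{Ai}}

\title{Salary or bonus? An Airy law for the value of discretion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute what a principal gains by letting payment dates depend on performance. The setting is the finite-horizon moral hazard model of Alonso Alvarez, Ekren and Huang, with utility $\xi^{1/\gamma}$, bounded effort and limited liability. Of $N$ payments, $J$ are made at stopping times, and the others follow a calendar chosen optimally in advance. Let $\delta$ be the agent's discount rate divided by the principal's. If $\delta\gamma\le1$, discretion is worthless. If $\delta\gamma>1$, we expand the principal's loss to second order as $N\to\infty$, with the reservation utility and the other parameters fixed. Full discretion is asymptotically worth an explicit constant times $N^{1-\gamma}(\log N)^{\gamma/2-2/3}$, and the constant is proportional to the first zero of the Airy function. The critical number of discretionary dates is of order $N/(\log N)^{1/3}$: far fewer capture none of this value in the limit, and far more capture all of it. We determine the whole transition. The expansion is attained by explicit contracts that combine a salary, adjusted smoothly to performance, with bonuses triggered at a cap.
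\end{abstract}

\section{Introduction}

Principal--agent theory asks how a principal (she) should pay an agent (he) whose effort she cannot observe. A contract has to say both how much is paid and when. Some pay, such as a salary, follows a calendar. Other pay is awarded on dates that depend on performance. This paper computes what the second kind is worth, and how much of it a good contract needs.

The continuous-time theory begins with \cite{HM}. The use of the agent's promised utility as a state variable was developed in \cite{San} and placed in a general framework in \cite{CPT}. For a risk-neutral agent, \cite{DS} show that payments reflect this state at a barrier, and \cite{EGSS} implement dynamic incentives through a gradually vesting account. The role of unequal discounting in Sannikov's model is analyzed in \cite{PT}. More recently, \cite{BDV} solve a finite-horizon problem with limited liability and one terminal payment, and \cite{SZZ} combine a payment flow with initial and terminal lump sums. These works do not put a price on the right to choose payment dates.

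The two closest papers are \cite{ABEH}, where finitely many payments are made on deterministic dates, and \cite{AEH}, where they are made at stopping times. Each characterizes the principal's value as a viscosity solution of a recursive system. The second compares the two arrangements numerically for one bonus. To our knowledge, no rate or formula for their difference is known in this model.

We study a family of problems that joins the two arrangements. There are $N$ payments, and only $J$ of the dates may depend on output. The principal chooses the other dates in advance, and all amounts may depend on output. Let $\cL_{N,J}$ be her minimal loss relative to obtaining maximal effort for free. Let $\xi^{1/\gamma}$ be the agent's utility and $\delta$ the ratio of his discount rate to hers. If $\delta\gamma\le1$, a short argument shows that $\cL_{N,J}$ does not depend on $J$. Our main result concerns $\delta\gamma>1$. Put $q=\sqrt{2(\gamma-1)\log N}$ and let $N\to\infty$ with $q^{2/3}J/N\to\mu\in[0,\infty]$, the other parameters being fixed. Then
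\[
\cL_{N,J}=(1+k)N^{1-\gamma}(qI)^\gamma\Big(1+\big(K(\mu)+o(1)\big)q^{-4/3}\Big),
\]
where $k$ is the transaction cost, $I$ is an explicit integral, and $K$ is built from Airy functions. This has three consequences.
\begin{enumerate}[label=\roman*)]
\item The best calendar matches full discretion to leading order. The value of discretion appears at relative order $(\log N)^{-2/3}$, with an explicit constant $K(0)$.
\item In the limit, a vanishing proportion of discretionary dates can capture all of this value. The critical proportion is of order $(\log N)^{-1/3}$, and the share of the value captured at that scale is $1-K(\mu)/K(0)$.
\item The function $K$ depends only on $\gamma$, the discount rates and the horizon. It does not depend on the volatility, the cost of effort, the transaction cost or the reservation utility.
\end{enumerate}
The expansion also holds when the project is large and the number of payments grows slowly with its size.

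The proof draws on several known ideas. Inducing maximal effort through a constant sensitivity and a large initial promise comes from the proof of \cite[Theorem 3.4]{PT}. Reducing a small friction to a local ergodic problem is the method of \cite{ST} and, for combined regular and singular tracking, of \cite{CRT1,CRT2}. The link between quadratic control costs and principal eigenvalues is classical \cite{Hol}, and the diffusion that appears when $J=0$ is that of \cite{FS}. Our lower bound uses an adjoint process, as in the convex duality of \cite{Bis} and the shadow prices of \cite{KM}. See \cite{Aut} for a recent dual bound in a tracking problem.

The cited tracking results do not cover our problem. The target is not given, but arises from the rare event that the agent's promised utility is exhausted. The calendar is an arbitrary deterministic control, and the number of bonuses is limited on every path. The main new step is an adjoint process that has mean zero at every deterministic date and is bounded above at every stopping time. The first property handles all calendars at once, and the second prices the discretionary dates.

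Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the main result, and Section \ref{sec:econ} discusses its economic content. The proofs are in the appendices.

\section{The principal-agent model}\label{sec:model}

We use the model of \cite{AEH}. On a horizon $[0,T]$, the agent chooses an effort $\alpha_t\in[0,\bar a]$, and output satisfies $dX_t=\alpha_t\,dt+\sigma\,dB_t$. Here $\sigma>0$, and $B$ is a Brownian motion under the law induced by $\alpha$. The agent receives $\xi_1,\dots,\xi_N\ge0$ at dates $\tau_1,\dots,\tau_N$, and $\xi_T\ge0$ at maturity. He maximizes
\[
\EE\Big[\sum_{i=1}^Ne^{-r\tau_i}u(\xi_i)+e^{-rT}u(\xi_T)-\int_0^Tre^{-rt}h(\alpha_t)\,dt\Big],\qquad u(\xi)=\xi^{1/\gamma},
\]
and his reservation utility is $u(R)\ge0$. The principal discounts at rate $\rho$, and we write $\delta=r/\rho$.

\begin{assumption}\label{as:1}
We have $\gamma>1$, $r,\rho,\bar a>0$ and $k\ge0$. The cost $h\in C^2([0,\bar a])$ is increasing and strictly convex, with $h(0)=0$.
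\end{assumption}

We take the promised-utility form of the problem \cite[Section 4.1]{AEH} as our definition. A \emph{contract} consists of
\begin{itemize}
\item a number $Y_{0-}\ge u(R)$;
\item predictable processes $Z,\alpha$ such that $\alpha_t$ maximizes $Z_ta-h(a)$ over $a\in[0,\bar a]$, and $\EE[(\int_0^TZ_t^2dt)^{p/2}]<\infty$ for some $p>2\vee\gamma$;
\item stopping times $\tau_i\in[0,T]$ and $\mathcal F_{\tau_i}$-measurable payments $\xi_i\ge0$.
\end{itemize}
The promised utility
\[
Y_t=Y_{0-}+\int_0^tr\big(Y_w+h(\alpha_w)\big)dw+\int_0^tr\sigma Z_w\,dB_w-\sum_{i=1}^Nu(\xi_i)\mathbf 1_{\{\tau_i\le t\}}
\]
must stay nonnegative, and $\xi_T=Y_T^\gamma$. The \emph{loss} of the contract is
\begin{equation}\label{eq:loss}
\cL=\EE\Big[\Gamma\int_0^T\rho e^{-\rho t}(\bar a-\alpha_t)\,dt+(1+k)\sum_{i=1}^Ne^{-\rho\tau_i}\xi_i+e^{-\rho T}\xi_T\Big],
\end{equation}
where $\Gamma>0$ is the value of a unit of output to the principal.

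For $0\le J\le N$, let $\cL_{N,J}$ be the infimum of $\cL$ over contracts in which $\tau_{J+1},\dots,\tau_N$ are deterministic. The principal's value is $\Gamma\bar a(1-e^{-\rho T})-\cL_{N,J}$. The problem of \cite{AEH} is the case $\Gamma=1$, $J=N$. The case $J=0$ is the scheduled problem with the best possible calendar.

\begin{remark}\hfill
\begin{enumerate}[label=\roman*)]
\item Dates may coincide and need not be labeled in increasing order. Our lower bounds hold in any filtration for which $B$ is a Brownian motion. The contracts in our upper bounds are functions of output and have bounded $Z$.
\item In \cite{AEH} the dates satisfy $\tau_i<T$. This does not change the infimum. Indeed, stop a contract at $T-\epsilon$ and ask for no further effort. Replace each outstanding discounted utility $e^{-r\tau_i}u(\xi_i)$, and the terminal one, by its conditional expectation at $T-\epsilon$. Their sum is at least the discounted promise, so a common factor in $[0,1]$ makes the two equal. Pay the outstanding bonuses at once. By Jensen's inequality the new loss is at most $e^{C\epsilon}\cL+C\Gamma\epsilon$.
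\end{enumerate}
\end{remark}

\section{The second-best problem}\label{sec:main}

\subsection{The leading-order quantities}

Define
\begin{gather*}
\theta=r-\frac\rho\gamma,\qquad s(t)=r\sigma h'(\bar a)e^{-rt},\qquad v(t)=\int_t^Ts(w)^2dw,\\
m(t)=h(\bar a)\big(e^{-rt}-e^{-rT}\big),\qquad g(t)=-\frac{d}{dt}\sqrt{v(t)}=\frac{s(t)^2}{2\sqrt{v(t)}}.
\end{gather*}
Thus $\theta>0$ exactly when $\delta\gamma>1$. Maximal effort requires the discounted promise to have volatility at least $s$. The remaining variance is then at least $v$, and the remaining cost of effort is $m$. Set
\[
I=\int_0^Te^{\theta t}g(t)\,dt=r\sigma h'(\bar a)\sqrt{\frac r2}\int_0^T\frac{e^{-\rho t/\gamma}\,dt}{\sqrt{1-e^{-2r(T-t)}}},\qquad \nu(dt)=\frac{e^{\theta t}g(t)}{I}\,dt,
\]
and, when $\Gamma N^{\gamma-1}>1$,
\begin{gather*}
q=\sqrt{2\log(\Gamma N^{\gamma-1})},\qquad \Delta=\frac{qI}N,\qquad \Pi=(1+k)N\Delta^\gamma,\\
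\underline Y(t)=e^{rt}\big(q\sqrt{v(t)}-m(t)\big).
\end{gather*}
We call $\underline Y$ the \emph{floor}. It keeps $q$ standard deviations of the remaining noise in reserve. For $\delta\gamma>1$, we also use
\[
\kappa(t)=\Big[\frac4{\gamma-1}\Big(1-\frac1{\delta\gamma}\Big)\big(1-e^{-2r(T-t)}\big)\Big]^{1/3},\qquad \lambda(t)=\frac{2\sqrt{v(t)}}{\kappa(t)}.
\]
Both functions are decreasing. Since $\kappa^3=8\theta v/((\gamma-1)s^2)$, they satisfy
\begin{equation}\label{eq:scales}
\frac{s^2}{g\lambda}=\kappa,\qquad \frac{2\theta\lambda^2}{s^2}=(\gamma-1)\kappa,\qquad \frac{2\theta\lambda}{g}=(\gamma-1)\kappa^2 .
\end{equation}

\subsection{The local problem}

Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\Ai$. For $z\le\omega$, let $\psi=\psi_z$ solve
\[
\psi''(x)=(x-z)\psi(x),\qquad \psi(0)=0,\qquad\psi'(0)=1 .
\]
It is positive on $(0,\infty)$, and there is a unique $\bar x=\bar x(z)\in(0,\infty]$ with $\int_0^{\bar x}\psi^2=1$. Moreover, $\bar x=\infty$ only for $z=\omega$ (see Appendix \ref{app:A}). Put $b=\psi'/\psi$ and
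\[
j(z)=\frac{\psi(\bar x)^2}2,\qquad c_1(z)=\int_0^{\bar x}x\psi^2dx,\qquad c_2(z)=\int_0^{\bar x}(b-j)^2\psi^2dx,
\]
with $j(\omega)=0$. For $z<\omega$, put $\varpi(z)=2(j-b(\bar x))$.

The density $\psi^2$ is invariant for a unit diffusion with drift $b$, reflected downward at $\bar x$. Its mean height is $c_1$, the variance of its drift is $c_2$, and its mean rate of reflection is $j$. These will measure deferred pay, salary risk and the use of bonuses, respectively.

\begin{lemma}\label{lem:cell}\hfill
\begin{enumerate}
\item The map $j$ is a decreasing bijection from $(-\infty,\omega]$ onto $[0,\infty)$, and $\varpi$ is an increasing bijection from $(-\infty,\omega)$ onto $(0,\infty)$. The function $\cC$ defined by $\cC(j(z))=c_1(z)+c_2(z)$ is continuous and convex, and decreases strictly from $\omega$ to $0$.
\item Let $\delta\gamma>1$. For $\mu\in[0,\infty)$, define
\begin{equation}\label{eq:K}
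K(\mu)=\frac{\gamma(\gamma-1)}2\,\inf\Big\{\int\kappa(t)^2\,\cC(\mathrm j(t))\,\nu(dt):\ \mathrm j\ge0,\ \int\kappa(t)\,\mathrm j(t)\,\nu(dt)\le\mu\Big\},
\end{equation}
and set $K(\infty)=0$. Then $K$ is continuous and strictly decreasing on $[0,\infty]$, and
\[
K(0)=\frac{\gamma(\gamma-1)}2\,\omega\int\kappa^2d\nu,\qquad K'(0+)=-\infty .
\]
For $0<\mu<\infty$, the infimum is attained at $\mathrm j=j(z_\mu)$, where $z_\mu$ and the constant $\pi=\pi(\mu)>0$ are determined by
\begin{equation}\label{eq:price}
\kappa(t)\,\varpi(z_\mu(t))=\pi\quad(t<T),\qquad \int\kappa\,j(z_\mu)\,d\nu=\mu .
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Main result for the second-best problem}

We take limits along sequences of triples $(N,J,\Gamma)$, with all other parameters fixed.

\begin{assumption}\label{as:2}
Along the sequence, $q\to\infty$, $N\ge q^{3/2}$, and $q^{2/3}J/N\to\mu\in[0,\infty]$.
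\end{assumption}

The first two conditions hold whenever $\Gamma$ is fixed and $N\to\infty$.

\begin{theorem}[The value of discretion]\label{thm:main}
Let Assumption \ref{as:1} hold.
\begin{enumerate}
\item If $\delta\gamma\le1$, then $\cL_{N,J}=\cL_{N,0}$ for all $N$, $J$ and $\Gamma$.
\item If $\delta\gamma>1$ and Assumption \ref{as:2} holds, then
\begin{equation}\label{eq:main}
\cL_{N,J}=\Pi\Big(1+\big(K(\mu)+o(1)\big)q^{-4/3}\Big).
\end{equation}
\item Under the hypotheses of part 2, every sequence of contracts with $\cL/\Pi\to1$ satisfies
\[
\int_0^T\EE|Y_t-\underline Y(t)|\,dt=o(q),\qquad \frac1N\sum_{i=1}^N\EE\Big|\frac{\xi_i}{\Delta^\gamma e^{\rho\tau_i}}-1\Big|\to0,
\]
and $N^{-1}\sum_i\EE\varphi(\tau_i)\to\int\varphi\,d\nu$ for every $\varphi\in C([0,T])$.
\end{enumerate}
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}[label=\roman*)]
\item The exponents have a simple heuristic explanation. Promised utility is released at a rate of order $q$. Holding it at height $l$ above the floor has relative cost $l/q$. To confine it there on a fixed calendar, the principal must vary the salary by a fraction $1/(ql)$, at relative cost $(ql)^{-2}$. Balancing the two costs gives $l=q^{-1/3}$. Confining it with bonuses instead uses a fraction $1/(ql)=q^{-2/3}$ of the payments.
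\item Splitting a payment raises the agent's total utility in this model, but the theorem does not depend on that effect. It covers $\Gamma=\Gamma_0N^{1-\gamma}$, which cancels the gain from splitting, as $\Gamma_0\to\infty$ with $N\ge(2\log\Gamma_0)^{3/4}$. It also covers $\Gamma\to\infty$ with $N$ a large multiple of $(\log\Gamma)^{3/4}$.
\item The expansion is in powers of a logarithm, so it is not a numerical approximation for small $N$. We do not claim that the infimum $\cL_{N,J}$ is attained.
\end{enumerate}
\end{remark}

\section{Economic implications}\label{sec:econ}

\subsection{Discretionary versus scheduled payments}

Applying \eqref{eq:main} with $0$, $J$ and $N$ discretionary dates gives the following.

\begin{corollary}
Let Assumption \ref{as:1} hold, with $\delta\gamma>1$ and $\Gamma=1$. As $N\to\infty$,
\[
\cL_{N,0}-\cL_{N,N}\sim(1+k)\,I^\gamma K(0)\,N^{1-\gamma}\big(2(\gamma-1)\log N\big)^{\gamma/2-2/3}.
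\]
If in addition $(2(\gamma-1)\log N)^{1/3}J/N\to\mu\in[0,\infty]$, then
\[
\frac{\cL_{N,0}-\cL_{N,J}}{\cL_{N,0}-\cL_{N,N}}\longrightarrow1-\frac{K(\mu)}{K(0)} .
\]
\end{corollary}

Choosing the right calendar matters more than discretion does. The law $\nu$ is not uniform, so Theorem \ref{thm:main}.3 shows that equally spaced dates raise the loss by a factor bounded away from one. With the best calendar, the relative penalty is only of order $(\log N)^{-2/3}$.

\subsection{Salary and bonuses}

The contracts that attain \eqref{eq:main} are built in Appendix \ref{app:upper}. Up to the approximations made there, they work as follows for $0<\mu<\infty$. The agent exerts maximal effort, and his promised utility is
\[
Y_t=\underline Y(t)+q^{-1/3}e^{rt}\lambda(t)\chi_t,
\]
where $\chi$ is a fast version of the reflected diffusion with parameter $z_\mu(t)$. On dates distributed according to $\nu$, he receives the salary
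\[
\Delta^\gamma e^{\rho t}\Big(1-q^{-2/3}\kappa(t)\big(b(\chi_t)-j\big)\Big)^\gamma .
\]
This is increasing in $\chi_t$, and is cut more sharply near the floor. Bonuses of size $\Delta^\gamma e^{\rho t}$ keep $\chi$ below the cap $\bar x(z_\mu(t))$. For $\mu=0$ there is no cap, and $\chi$ is a Ferrari--Spohn diffusion.

The multiplier $\pi$ in \eqref{eq:price} is the shadow price of a discretionary date. Since $K'(0+)=-\infty$, the first few such dates are disproportionately valuable.

\subsection{The influence of relative patience}

The threshold for the value of discretion is $\delta\gamma=1$. Nothing changes in \eqref{eq:main} at $\delta=1$. If $\delta\gamma<1$, the proof of Theorem \ref{thm:main}.1 shows that deferring any positive payment made before $T$ strictly lowers the loss. The nonempty payment region plotted for this case in \cite[Section 5.3]{AEH} is therefore not a feature of the exact problem.

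\appendix

\section{Proof of Lemma \ref{lem:cell}}\label{app:A}

\paragraph{Identities.}
We have $\psi_\omega(x)=\Ai(x-\omega)/\Ai'(-\omega)>0$ for $x>0$. For $z<\omega$, Sturm comparison gives $\psi_z>\psi_\omega$ on $(0,\infty)$. Write $W(x)=\int_0^x\psi^2$. The differential equation gives
\begin{equation}\label{eq:riccati}
b'+b^2=x-z,\qquad \tfrac12b''+bb'=\tfrac12,\qquad \psi^2b'=(x-z)\psi^2-\psi'^2=W-1 .
\end{equation}
The last equality holds because its two sides agree at $0$ and have derivative $\psi^2$. For $z=\omega$ it yields $W(\infty)=1$. Hence, for $z<\omega$, the point $\bar x$ is finite, depends continuously on $z$, and tends to infinity as $z\uparrow\omega$. Moreover, $b'<0$ on $(0,\bar x)$ and $b'(\bar x)=0$. Since $\int_0^{\bar x}b\psi^2=j$, we get $\varpi>0$.

By \eqref{eq:riccati}, $c_1=\int_0^{\bar x}(1-W)=\int_0^{\bar x}|b'|\psi^2$. Integrating by parts in this integral and in $\int_0^{\bar x}\psi'^2=c_2+j^2$ gives
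\begin{equation}\label{eq:virial}
c_1=2c_2+\varpi j,\qquad c_1+c_2=z+j^2-\varpi j\qquad(z<\omega).
\end{equation}
For $z=\omega$, the same calculation gives $c_1=2c_2$ and $c_1+c_2=\omega$.

\paragraph{Convexity.}
Let $z<\omega$, and set $\varrho(w)=\psi^2(W^{-1}(w))$ for $w\in(0,1]$. Then $\varrho(w)\asymp w^{2/3}$ near $0$, $\varrho(1)=2j$, $\varrho'=2b\circ W^{-1}$, and $\varrho''=-2(1-w)/\varrho^2$. Also,
\[
c_1+c_2=\int_0^1\Big[\frac{1-w}{\varrho}+\Big(\frac{\varrho'}2-j\Big)^2\Big]dw .
\]
Use tildes for another parameter $\tilde z<\omega$. Then $\tilde\varrho\ne\varrho$, since $\varrho$ determines $\psi$. The integrand is convex, strictly so in $\varrho$, and $\varrho'/2-j$ has integral zero. Therefore
\begin{align}
\tilde c_1+\tilde c_2-c_1-c_2&>\int_0^1\Big[-\frac{1-w}{\varrho^2}(\tilde\varrho-\varrho)+\Big(\frac{\varrho'}2-j\Big)(\tilde\varrho-\varrho)'\Big]dw\notag\\
&=-\varpi\,(\tilde j-j),\label{eq:support}
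\end{align}
where we integrated by parts. Adding the same inequality with $z$ and $\tilde z$ exchanged gives $(\tilde\varpi-\varpi)(\tilde j-j)<0$. So the continuous functions $j$ and $\varpi$ are strictly monotone, in opposite directions.

\paragraph{Limits.}
For $z<0$, the function $\psi$ is increasing and at least $\sinh(x\sqrt{-z})/\sqrt{-z}$. As $z\to-\infty$, we get $\bar x\to0$ and $2j\ge1/\bar x\to\infty$. Since $c_1\le\bar x$, \eqref{eq:virial} gives $\varpi\to0$ and $c_1+c_2\to0$. In particular, $j$ is decreasing.

As $z\uparrow\omega$, we have $b(\bar x)^2=\bar x-z\to\infty$, while $b(\bar x)\le b(1)$ stays bounded above. Hence $\varpi\to\infty$. By \eqref{eq:virial}, $\varpi j\le z+j^2$ is bounded, so $j\to0$ and $\limsup(c_1+c_2)\le\omega$. Fatou's lemma, applied to $c_1+c_2=\int_0^{\bar x}(x\psi^2+\psi'^2)-j^2$, gives $\liminf(c_1+c_2)\ge\omega$. Together with \eqref{eq:support}, this proves part 1.

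\paragraph{The function $K$.}
For $\pi>0$, let $z(t)=\varpi^{-1}(\pi/\kappa(t))$. This function is continuous and increasing on $[0,T)$. The integral $\int\kappa j(z)\,d\nu$ is continuous in $\pi$ and decreases strictly from $\infty$ to $0$. Thus \eqref{eq:price} has a unique solution, $\pi(\mu)$ is continuous, and $\pi(0+)=\infty$. By \eqref{eq:support}, every $\mathrm j\ge0$ satisfies
\[
\kappa^2\cC(\mathrm j)\ge\kappa^2\cC(j(z_\mu))-\pi\kappa\big(\mathrm j-j(z_\mu)\big).
\]
Integration shows that $j(z_\mu)$ is optimal in \eqref{eq:K}. Taking $\mathrm j=0$ gives $K(0)-K(\mu)\ge\frac12\gamma(\gamma-1)\pi(\mu)\mu$, and hence $K'(0+)=-\infty$. The remaining claims follow from part 1 and dominated convergence. \qed

\section{Proof of Theorem \ref{thm:main}}

Below, $C$ and $c$ are positive constants that do not depend on $(N,J,\Gamma)$ or on the contract. They may depend on auxiliary objects fixed before the limit is taken. Throughout, $q$ is large.

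For any contract, set
\begin{gather*}
\ell_i=e^{-r\tau_i}u(\xi_i),\qquad L_t=\sum_i\ell_i\mathbf 1_{\{\tau_i\le t\}},\qquad \zeta_t=r\sigma e^{-rt}Z_t,\qquad U_t=e^{-rt}Y_t+m(t),\\
H=\int_0^T(\bar a-\alpha_t)\,dt,\qquad A_t=\int_0^tre^{-rw}\big(h(\bar a)-h(\alpha_w)\big)dw\le CH .
\end{gather*}
Then
\begin{equation}\label{eq:U}
dU=-dA+\zeta\,dB-dL,\qquad U\ge m,\qquad e^{-\rho\tau_i}\xi_i=(e^{\theta\tau_i}\ell_i)^\gamma .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}.1}

Move every date to $T$, keeping the $\ell_i$ fixed. This can only increase $Y$ before $T$, and it leaves $Z$, $\alpha$ and $Y_T$ unchanged. Since $\theta\le0$, \eqref{eq:U} shows that the loss does not increase. The new dates are deterministic. \qed

\subsection{The floor and the proof of Theorem \ref{thm:main}.3}

From now on $\theta>0$. We may assume that $\xi_T=0$, both here and in the lower bound. To see this, split $u(\xi_T)$ equally among $n_0=\lceil(1+k)^{1/(\gamma-1)}\rceil$ extra payments scheduled at $T$. The loss does not increase. Replacing $N$ by $N+n_0$ multiplies $q$, $\Delta$ and $\Pi$ by $1+O(1/N)=1+O(q^{-3/2})$.

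Define
\[
D_t=U_t-q\sqrt{v(t)}=e^{-rt}\big(Y_t-\underline Y(t)\big),\qquad x_i=\frac{e^{\theta\tau_i}\ell_i}{\Delta},
\]
and let $f(x)=x^\gamma-1-\gamma(x-1)\ge0$. Then
\begin{equation}\label{eq:D}
dD=qg\,dt-dA+\zeta\,dB-dL,\qquad D_T=0,\qquad \frac{\cL}\Pi\ge\frac1N\sum_i\EE x_i^\gamma .
\end{equation}

\begin{lemma}\label{lem:floor}
If $\xi_T=0$ and $\cL\le2\Pi$, then
\[
\EE H+\EE\int_0^T(s-\zeta)^+dt\le Ce^{-cq^2},\qquad D_{0-}^-+\Big\|\sup_{t\le T}D_t^-\Big\|_{L^2}\le Cq^{-1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:loss} and the definition of $q$,
\begin{equation}\label{eq:H}
\EE H\le C\Pi/\Gamma\le Cq^\gamma e^{-q^2/2}.
\end{equation}
If $\alpha_t>0$, then $Z_t\ge h'(\alpha_t)$. Since $h'$ is Lipschitz, in all cases
\begin{equation}\label{eq:IC}
\zeta^2\ge s^2-C(\bar a-\alpha),\qquad (s-\zeta)^+\le C(\bar a-\alpha)(1+|\zeta|).
\end{equation}
The centered variable $\int_0^T\zeta\,dB$ equals $L_T+A_T-U_{0-}$. Also $L_T\le qI\,N^{-1}\sum_ix_i$, so $\|L_T\|_{L^\gamma}\le Cq$ by \eqref{eq:D}. The Doob and Burkholder--Davis--Gundy inequalities give $\|(\int_0^T\zeta^2)^{1/2}\|_{L^\gamma}\le Cq$. By \eqref{eq:IC},
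\[
\int_0^T(s-\zeta)^+dt\le CH^{1/2}\Big(1+\Big(\int_0^T\zeta^2dt\Big)^{1/2}\Big).
\]
Since $H$ is bounded, H\"older's inequality and \eqref{eq:H} prove the first claim.

Let $\varsigma=\inf\{t\ge0:D_t\le-q^{-1/2}\}$, and work on $\{\varsigma<T\}$. There $0\le U_\varsigma\le q\sqrt{v(\varsigma)}-q^{-1/2}$, so
\[
v(\varsigma)\ge q^{-3},\qquad U_\varsigma\le(q-cq^{-1/2})\sqrt{v(\varsigma)} .
\]
By \eqref{eq:U}, the martingale $\int_\varsigma^t\zeta\,dB$ never falls below $-U_\varsigma$. By the Dambis--Dubins--Schwarz theorem, it is a time change of a Brownian motion $\widetilde B$ independent of $\mathcal F_\varsigma$, defined on an extension of the space.

Put $t^*=(1-q^{-2})v(\varsigma)$. If $\widetilde B_{t^*}<-U_\varsigma$, then necessarily $\int_\varsigma^T\zeta^2dt<t^*$. In that case \eqref{eq:IC} gives $CH\ge q^{-2}v(\varsigma)\ge q^{-5}$. By the Gaussian tail bound, this event has conditional probability at least $cq^{-1}e^{-q^2/2+c\sqrt q}$. Comparison with \eqref{eq:H} gives
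\[
\PP(\varsigma<T)\le Cq^{\gamma+6}e^{-c\sqrt q}.
\]
The second claim follows, because $D\ge-q\sqrt{v(0)}$ and $D_{0-}\ge D_0$.
\end{proof}

Consider a contract as in Lemma \ref{lem:floor}, and let $\varphi\in C^1([0,T])$. Applying the product rule to $\varphi e^{\theta t}D$ gives
\begin{equation}\label{eq:test}
\frac1N\sum_i\EE[\varphi(\tau_i)x_i]=\int\varphi\,d\nu+\frac1{qI}\Big(\varphi(0)D_{0-}+\int_0^T(\varphi e^{\theta t})'\,\EE D_t\,dt\Big)+O(e^{-cq^2}).
\end{equation}
Taking $\varphi=1$ and using \eqref{eq:D}, we obtain
\begin{equation}\label{eq:basic}
\frac\cL\Pi-1\ge\frac\gamma{qI}\Big(D_{0-}+\theta\int_0^Te^{\theta t}\,\EE D_t\,dt\Big)+\frac1N\sum_i\EE f(x_i)-Ce^{-cq^2}.
\end{equation}
By Lemma \ref{lem:floor}, it follows that
\begin{equation}\label{eq:apriori}
\frac1q\Big(|D_{0-}|+\int_0^T\EE|D_t|\,dt\Big)+\frac1N\sum_i\EE f(x_i)\le C\Big(\frac\cL\Pi-1+Cq^{-3/2}\Big).
\end{equation}

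Suppose that $\cL/\Pi\to1$. The first assertion of Theorem \ref{thm:main}.3 is immediate from \eqref{eq:apriori}. For each $\epsilon>0$ we have $|x-1|+|x^\gamma-1|\le\epsilon+C_\epsilon f(x)$ on $[0,\infty)$, which gives the second. The third then follows from \eqref{eq:test}, first for $\varphi\in C^1$ and then by density. \qed

\subsection{Proof of Theorem \ref{thm:main}.2: the lower bound}

Inequality \eqref{eq:apriori} gives $\cL_{N,J}/\Pi\ge1-Cq^{-3/2}$, which settles $\mu=\infty$. We now fix $0<\mu<\infty$ and assume only that $\limsup q^{2/3}J/N\le\mu$. We show that every sequence of contracts satisfies
\begin{equation}\label{eq:lower}
\liminf q^{4/3}(\cL/\Pi-1)\ge K(\mu).
\end{equation}
The case $\mu=0$ then follows from the continuity of $K$. Passing to a subsequence, we may assume that $\cL/\Pi\le1+Cq^{-4/3}$. By \eqref{eq:apriori},
\begin{equation}\label{eq:Dsmall}
\int_0^T\EE|D_t|\,dt\le Cq^{-1/3}.
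\end{equation}

\paragraph{Step 1: the adjoint process.}
Partition $[0,T)$ into finitely many intervals, called blocks. On each block, freeze $z$ at the value of $z_\mu$ at the left endpoint. Since $\kappa$ is decreasing, $\kappa(t)\varpi(z)\le\pi$ throughout the block. Fix a function $\phi\in C^1([0,T])$ with values in $[0,1]$ that vanishes near all endpoints of blocks. Fix $\epsilon>0$ smaller than each $\bar x(z)$, and let $l(t)=q^{-1/3}\lambda(t)$.

On each block, let $\chi$ solve
\[
d\chi=\frac{s^2}{l^2}\,b(\chi)\,dt+\frac sl\,dB+d\Lambda^--d\Lambda^+,
\]
where $\Lambda^-$ and $\Lambda^+$ reflect $\chi$ at $\epsilon$ and at $\bar x$. Here $B$ is the Brownian motion of the contract. Draw the initial value independently of everything else, with density proportional to $\psi^2$ on $[\epsilon,\bar x]$. This density is invariant, so it is the law of $\chi_t$ at every deterministic time in the block.

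Under this law, let $\bar b$ and $c_2^\epsilon$ be the mean and variance of $b$, and let $c_1^\epsilon$ be the mean of $|b'|$. Since $b$ is decreasing, $\bar b\le j$. By Appendix \ref{app:A}, $c_1^\epsilon\to c_1$ and $c_2^\epsilon\to c_2$ as $\epsilon\downarrow0$. Define the continuous processes
\[
p_t=(\gamma-1)q^{-2/3}\phi(t)\kappa(t)\big(\bar b-b(\chi_t)\big),\qquad P_t=e^{\theta t}p_t .
\]
Since $\bar b-b(\chi)\le\varpi/2$, they satisfy
\begin{equation}\label{eq:p}
\EE p_t=0,\qquad |p_t|\le Cq^{-2/3},\qquad p_t\le\tfrac12(\gamma-1)\,\pi\,q^{-2/3}.
\end{equation}

By \eqref{eq:riccati} and $b'(\bar x)=0$,
\[
d\,b(\chi)=\frac{s^2}{2l^2}\,dt+\frac sl\,b'(\chi)\,dB+b'(\epsilon)\,d\Lambda^- .
\]
By \eqref{eq:scales}, $(\gamma-1)q^{-2/3}\kappa=2\theta l^2/s^2$. Hence
\begin{equation}\label{eq:P}
dP=-\phi\,\theta e^{\theta t}dt+\beta\,dB+dG+O(q^{-2/3})\,dt,\qquad \beta=2\theta\phi\,e^{\theta t}\,\frac ls\,|b'(\chi)| .
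\end{equation}
Here $0\le\beta\le Cq^{-1/3}$, and $G$ is continuous and nondecreasing because $b'(\epsilon)<0$. The $O$-term has a deterministic bound. Since $P_0=P_T=0$, integrating \eqref{eq:P} gives $\|G_T\|_{L^2}\le C$.

\paragraph{Step 2: duality.}
Apply the product rule to $PD$, using \eqref{eq:D} and \eqref{eq:P}. The stochastic integrals are martingales, and the term $\int qg\,\EE P_t\,dt$ vanishes. With \eqref{eq:Dsmall} and Lemma \ref{lem:floor}, we obtain
\[
\theta\int_0^T\phi\,e^{\theta t}\,\EE D_t\,dt=\EE\int_0^T\beta\zeta\,dt-\Delta\sum_i\EE[p_{\tau_i}x_i]+\EE\int_0^TD\,dG+O(q^{-1}).
\]
Lemma \ref{lem:floor} also gives
\begin{gather*}
\EE\int_0^TD\,dG\ge-Cq^{-1/2},\qquad \int_0^T(1-\phi)e^{\theta t}\,\EE D_t\,dt\ge-Cq^{-1/2},\\
\EE\int_0^T\beta\zeta\,dt\ge\EE\int_0^T\beta s\,dt-Ce^{-cq^2}.
\end{gather*}
Substituting into \eqref{eq:basic}, we find
\begin{equation}\label{eq:dual}
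\frac\cL\Pi-1\ge\frac\gamma{qI}\,\EE\int_0^T\beta s\,dt+\frac1N\sum_i\EE\big[f(x_i)-\gamma p_{\tau_i}x_i\big]-Cq^{-3/2}.
\end{equation}
By \eqref{eq:scales}, the first term on the right equals $\gamma(\gamma-1)q^{-4/3}\int\phi\,\kappa^2c_1^\epsilon\,d\nu$.

\paragraph{Step 3: scheduled and discretionary dates.}
For small $|p|$,
\[
\inf_{x\ge0}\{f(x)-\gamma px\}=-(\gamma-1)\big[(1+p)^{\gamma/(\gamma-1)}-1\big]=-\gamma p-\frac{\gamma p^2}{2(\gamma-1)}+O(|p|^3).
\]
For $i>J$, the date $\tau_i$ is deterministic, so
\[
\EE p_{\tau_i}=0,\qquad \EE p_{\tau_i}^2=(\gamma-1)^2q^{-4/3}\,(\phi^2\kappa^2c_2^\epsilon)(\tau_i).
\]
The function $\phi^2\kappa^2c_2^\epsilon$ is continuous, and $J/N\to0$. By Theorem \ref{thm:main}.3, its average over these dates converges to its integral against $\nu$.

For $i\le J$, we use the pathwise bounds in \eqref{eq:p}. Together, these indices contribute at least $-(\frac12\gamma(\gamma-1)\pi\mu+o(1))q^{-4/3}$ to \eqref{eq:dual}. Therefore
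\[
\liminf q^{4/3}\Big(\frac\cL\Pi-1\Big)\ge\frac{\gamma(\gamma-1)}2\Big[\int\kappa^2\big(2\phi\,c_1^\epsilon-\phi^2c_2^\epsilon\big)d\nu-\pi\mu\Big].
\]
Let $\epsilon\downarrow0$, then $\phi\uparrow1$, and then refine the partition. Since $c_1,c_2\le\omega$, dominated convergence applies. By \eqref{eq:price} and \eqref{eq:virial}, the bracket tends to
\[
\int\kappa^2\,(2c_1-c_2-\varpi j)(z_\mu)\,d\nu=\int\kappa^2\,(c_1+c_2)(z_\mu)\,d\nu .
\]
Lemma \ref{lem:cell} now gives \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:main}.2: the upper bound}\label{app:upper}

We fix $\mu\in[0,\infty)$ and assume only that $\liminf q^{2/3}J/N\ge\mu$. We show that
\begin{equation}\label{eq:upper}
\limsup q^{4/3}(\cL_{N,J}/\Pi-1)\le K(\mu).
\end{equation}
This also covers the case $\mu=\infty$, since $K(\mu)\to0$ as $\mu\to\infty$. Decreasing $J$ can only increase the loss, so we may assume that $J\le(\mu+1)Nq^{-2/3}$. Then $J\Delta=O(q^{1/3})$. Note also that $\Delta\le Iq^{-1/2}$.

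Fix step functions $z(t)\le\omega$ and $\tilde\lambda(t)>0$, constant on finitely many blocks. Put $\tilde\kappa=2\sqrt v/\tilde\lambda$ and $l=q^{-1/3}\tilde\lambda$. If $\mu=0$, take $z\equiv\omega$. If $\mu>0$, require that $z<\omega$ and
\begin{equation}\label{eq:budget}
\int\tilde\kappa\,j(z)\,d\nu<\mu .
\end{equation}

\paragraph{Step 1: the target height above the floor.}
On each block, let $\chi$ be the solution in $(0,\bar x]$ of
\[
d\chi=\frac{s^2}{l^2}\,b(\chi)\,dt+\frac sl\,dB-\frac{dQ}l,
\]
where $Q$ is continuous and nondecreasing, $Q_0=0$, and $Q$ reflects $\chi$ at $\bar x$. When $z=\omega$, we have $Q=0$. Since $\int_0\psi^{-2}=\infty$, the point $0$ is not reached, and the equation has a unique strong solution. Draw the initial values for all blocks at time $0$, independently, from the invariant densities $\psi^2$. We remove this randomization in Step 5.

For $z<\omega$, let $\Phi'=2jW/\psi^2$. This function is bounded on $(0,\bar x]$, with $\Phi'(\bar x)=1$ and $\frac12\Phi''+b\Phi'=j$. Hence, within each block,
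\begin{equation}\label{eq:Q}
dQ-\frac{s^2j}l\,dt=s\,\Phi'(\chi)\,dB-l\,d\Phi(\chi).
\end{equation}

We next join the blocks continuously. For each interior endpoint $t_*$, let $\Theta$ rise linearly from $0$ to $(l\chi)_{t_*}$ on $[t_*-q^{-1/3},t_*)$. Let it fall linearly from $(l\chi)_{t_*-}$ to $0$ on $[t_*,t_*+q^{-1/3}]$. Set $\Theta=0$ elsewhere. Then
\[
\hat D=l\chi+\Theta
\]
is adapted, continuous and nonnegative. The slope $\dot\Theta_t$ is bounded in every $L^p$, uniformly in $t$ and $q$, and $\int_0^T\EE\Theta_t\,dt=O(q^{-2/3})$.

\paragraph{Step 2: the payments.}
Let $q_+=q+q^{-1/2}$ and $M_t=\int_0^ts\,dB$. Set
\[
U_{0-}=q_+\sqrt{v(0)}+\hat D_0,\qquad F_t=U_{0-}+M_t-q_+\sqrt{v(t)} .
\]
The participation constraint holds for large $q$. We have
\[
d(F-\hat D)=g_q(1-\upsilon)\,dt+dQ,
\]
where
\[
g_q=q_+g-\frac{s^2j}l=qg\big(1+O(q^{-2/3})\big),\qquad \upsilon=\frac1{g_q}\Big(\frac{s^2}l\big(b(\chi)-j\big)+\dot\Theta\Big).
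\]
The running maximum $\hat L_t=\max_{w\le t}(F_w-\hat D_w)$ starts at $0$ and satisfies $d\hat L\le g_q(1-\upsilon)^+dt+dQ$. We can therefore write $\hat L=\hat L^{\rm s}+\hat L^{\rm b}$, with both parts adapted, continuous and nondecreasing, and
\[
d\hat L^{\rm s}\le g_q(1-\upsilon)^+dt,\qquad d\hat L^{\rm b}\le dQ .
\]
There are three kinds of payments.
\begin{enumerate}[label=\roman*)]
\item \emph{Salary.} Define deterministic dates by $\int_0^{t_i}e^{\theta t}g_q\,dt=i\Delta$. Their mesh is $O(1/N)$, since $g$ is bounded away from zero. Let $T'=t_n$ be the last of them not exceeding $T-1/q$. At $t_i$, for $1\le i\le n$, pay the discounted utility $\hat L^{\rm s}_{t_i}-\hat L^{\rm s}_{t_{i-1}}$.
\item \emph{Bonuses.} Each time $t\le T'$ at which $\int_0^te^{\theta w}d\hat L^{\rm b}_w$ first reaches a new positive multiple of $\Delta$, pay the discounted utility $e^{-\theta t}\Delta$. Do this at most $J$ times, and let $n_{\rm b}$ be the number of bonuses paid.
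\item \emph{Settlement.} Place the other $N-n-n_{\rm b}$ dates at $T$, and split the remaining promise equally among them.
\end{enumerate}
Use $Z=h'(\bar a)$ and $\alpha=\bar a$, and cap each payment at the current promise. If $Y$ reaches $0$, terminate the contract: set $Z=\alpha=0$ and pay nothing more.

We check that there are enough dates. Let
\[
\cQ=\int_0^{T'}e^{\theta t}dQ,\qquad \bar\cQ=\int_0^{T'}e^{\theta t}\,\frac{s^2j}l\,dt\le q^{1/3}I\int\tilde\kappa j\,d\nu .
\]
Since $T-T'\sim1/q$, we have $q\sqrt{v(T')}\asymp\sqrt q$ and
\begin{equation}\label{eq:count}
(N-n)\Delta=q_+e^{\theta T}\sqrt{v(T')}+\bar\cQ+O(q^{-1/2}).
\end{equation}
As $J\Delta=O(q^{1/3})$, it follows that $N-n>J$. So $N-n-J$ scheduled dates remain for the settlement, together with the unused discretionary dates. Moreover,
\[
\cR:=(N-n-n_{\rm b})\Delta\ge c\sqrt q\qquad\text{on every path.}
\]

\paragraph{Step 3: the output lost through termination.}
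Each salary payment and each bonus is at most the corresponding increment of $\hat L^{\rm s}$ or $\hat L^{\rm b}$. Since $\hat D\ge0$, before $T$ we have
\[
L_t\le\hat L_t\le L^*_t:=\max_{w\le t}F_w .
\]
Termination therefore cannot precede the first time $\tau^*$ at which $U^*=U_{0-}+M-L^*$ reaches $m$. We set $\tau^*=T$ if there is no such time. The process $U^*$ starts on the curve $q_+\sqrt v$, and $L^*$ increases only when $U^*$ is on this curve.

Let $\Psi(t,x)=v(t)e^{-x^2/(2v(t))}$. Then $\Psi_t+\frac12s^2\Psi_{xx}\le0$, and $|\Psi_x|\le Cqe^{-q_+^2/2}$ on the curve. Since $m^2/v$ is bounded, $\Psi(t,m(t))\ge c(T-t)$. Finally, $\EE(L^*_T-L^*_0)\le Cq$. It\^o's formula and Fatou's lemma give
\[
\EE(T-\tau^*)\le Cq^2e^{-q_+^2/2}\le Cq^2e^{-\sqrt q}\,\Gamma^{-1}N^{1-\gamma}.
\]
The first term of \eqref{eq:loss} is therefore $o(q^{-4/3}\Pi)$.

\paragraph{Step 4: the cost of the payments.}
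Termination only reduces or cancels payments. We may thus bound their cost by ignoring it, provided we take the positive part of the settlement. Write $x_i=e^{\theta\tau_i}\ell_i/\Delta$ as before. The cost divided by $\Pi$ is $(qI)^{-1}\Delta\sum_i\EE x_i^\gamma$. The bonuses contribute $n_{\rm b}\Delta$ to $\Delta\sum_ix_i^\gamma$.

\medskip\noindent\emph{Salary.}
By Jensen's inequality on each $[t_{i-1},t_i]$, the salary contributes at most
\[
(1+C/N)\int_0^{T'}e^{\theta t}g_q\,\big((1-\upsilon)^+\big)^\gamma dt .
\]
We have
\[
q^{2/3}\upsilon=\big(1+O(q^{-2/3})\big)\Big(\tilde\kappa\,\big(b(\chi)-j\big)+\frac{q^{-1/3}\dot\Theta}g\Big).
\]
These variables are uniformly square integrable over $t$ and $q$, since $b(\chi_t)$ has one of finitely many laws, each with finite variance. Their negative parts are bounded in every $L^p$. For $z=\omega$, this uses $b^-(x)\le C(1+\sqrt x)$ and the decay of $\Ai$. For all real $y$,
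\[
\Big|\big((1-y)^+\big)^\gamma-1+\gamma y-\tfrac12\gamma(\gamma-1)y^2\Big|\le C\big(y^2\wedge|y|^3+(y^-)^{\gamma\vee3}\big).
\]
Also, $\EE[g_q\upsilon]=\EE\dot\Theta=\frac d{dt}\EE\hat D_t$, and $\EE\hat D_t$ is continuous. Using $q/N\le q^{-1/2}$, we bound the expected contribution of the salary by
\begin{equation}\label{eq:salary}
n\Delta-\gamma\int_0^{T'}e^{\theta t}\,d\,\EE\hat D_t+\frac{\gamma(\gamma-1)}2\,q^{-1/3}I\int\tilde\kappa^2c_2\,d\nu+o(q^{-1/3}).
\end{equation}

\medskip\noindent\emph{Settlement.}
The part of $\hat L^{\rm b}_{T'}$ not paid as bonuses is at most $2\Delta+(\cQ-J\Delta)^+$. Indeed, the discrepancies $\Delta(e^{-\theta\tau_{i-1}}-e^{-\theta\tau_i})$ between successive bonuses sum to at most $\Delta$. What accrues after the last bonus is at most $\Delta+(\cQ-J\Delta)^+$. Since $\hat L\ge F-\hat D$, it follows that
\[
U_{T-}\le q_+\sqrt{v(T')}+\hat D_{T'}+M_T-M_{T'}+2\Delta+(\cQ-J\Delta)^+ .
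\]
By \eqref{eq:count} and $n_{\rm b}\Delta\le\cQ$, we get $e^{\theta T}U_{T-}\le\cR+\Xi$, where
\[
\Xi=e^{\theta T}\big(\hat D_{T'}+M_T-M_{T'}+(\cQ-J\Delta)^+\big)+\cQ-\bar\cQ+Cq^{-1/2}.
\]
By \eqref{eq:Q} and stationarity, $\cQ-\bar\cQ$ has mean zero and is bounded in every $L^p$. If $\mu>0$, then \eqref{eq:budget} gives $J\Delta-\bar\cQ\ge cq^{1/3}$, so $\EE(\cQ-J\Delta)^+=O(q^{-1/2})$. If $\mu=0$, then $\cQ=0$. In both cases $\Xi$ is bounded in every $L^p$, and
\[
\EE\Xi=e^{\theta T'}\EE\hat D_{T'}+O(q^{-1/2}).
\]
Since $\cR\ge c\sqrt q$, the settlement contributes at most
\begin{equation}\label{eq:settle}
\cR\big((1+\Xi/\cR)^+\big)^\gamma\le\cR+\gamma\,\Xi+Cq^{-1/2}\big(1+|\Xi|^{\gamma\vee2}\big).
\end{equation}

\paragraph{Step 5: conclusion.}
Add the three contributions, using $n\Delta+n_{\rm b}\Delta+\cR=qI$. The terms of \eqref{eq:salary} and \eqref{eq:settle} that involve $\hat D$ combine into
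\[
\gamma\Big(\EE\hat D_0+\theta\int_0^{T'}e^{\theta t}\,\EE\hat D_t\,dt\Big).
\]
Here $\EE\hat D_t=lc_1+\EE\Theta_t$ and $c_1\le\omega$.

Some choice of the initial values in Step 1 gives a conditional loss no larger than the mean loss. Fix such a choice. Then $Y_{0-}$ is deterministic, and the contract is a function of output, since $\sigma B_t=X_t-X_0-\bar at$ until termination. With Step 3 and \eqref{eq:scales}, we conclude that
\[
\limsup q^{4/3}\Big(\frac{\cL_{N,J}}\Pi-1\Big)\le\frac{\gamma\omega}I\,\tilde\lambda(0)+\frac{\gamma(\gamma-1)}2\int\Big(\kappa^2\,\frac{\tilde\lambda}\lambda\,c_1+\tilde\kappa^2c_2\Big)d\nu .
\]

It remains to choose the step functions. Given any admissible pair, replace $\tilde\lambda$ by $\epsilon$ on $[0,\epsilon^3)$. This changes the last integral and \eqref{eq:budget} by $O(\epsilon)$. Letting $\epsilon\downarrow0$ removes the term $\tilde\lambda(0)$.

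Now let $0<\mu'<\mu$. Take for $z$ and $\tilde\lambda$ the values of $z_{\mu'}$ and $\lambda$ at the left endpoints of the blocks. For $\mu=0$, keep $z\equiv\omega$ and put $\mu'=0$. Then $\tilde\kappa\le\kappa$, and the functions $j(z)$, $\tilde\lambda$ and $\kappa^2/\lambda$ are bounded uniformly over partitions. By dominated convergence, as the mesh tends to zero, \eqref{eq:budget} eventually holds when $\mu>0$, and the bound tends to $K(\mu')$. Letting $\mu'\uparrow\mu$ proves \eqref{eq:upper}. Together with \eqref{eq:lower}, this proves \eqref{eq:main}. \qed

\end{document}
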